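# Sharp Time Bounds for Level Manipulation on a Pendulum-like Platform with Moving Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a manipulator on a hanging platform needs to follow a prescribed path, without reversing, if two moving masses must keep the platform exactly level and finish at rest. The model is nonlinear and spatial, with taut wires, both rails in one plane, and no actuator limits. Let $P$ be the period of a simple pendulum reaching from the suspension point to the rails. The infimal duration is at most $2P$ for every path, at most $3P/2$ if a planar curve computed from the path is not closed, and at most $P$ under an explicit nondegeneracy condition. For every manipulator satisfying a rank condition, all three bounds are optimal, even among arbitrarily short paths.

*Keywords:* Under-actuated system, internal dynamics, minimum time, input shaping

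## 1. Introduction

A manipulator suspended below a helicopter or a crane disturbs its own base whenever it moves. Kim et al. (2018) proposed to counter this with two masses sliding on the platform. Their first controller levels the platform but leaves the masses oscillating. Their second is designed to settle both asymptotically, with no guarantee on the tilt in between. The strongest outcome one could ask for is a platform that never tilts, with masses that stop when the manipulator stops. The question is how much time this costs.

The usual remedy for residual oscillation is input shaping (Smith, 1957; Singer and Seering, 1990), whose basic form cancels one frequency of a linear system with a delay of half a period. Keppler (2026) found the exact minimum time for a one-axis move with one flexible mode and a bounded input. However, shaping several joint commands changes the path of the manipulator, and the cancellation is inexact for nonlinear dynamics. Reaction null-space control (Nenchev et al., 1999) avoids disturbing the base, but only along special paths.

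On a fixed path only the timing is free, and the problem becomes one of cancelling integrals by a choice of phase. Hobby and Rice (1965) and Pinkus (1976) did this with signs, and Lazarev and Lieb (2013) with smooth phases. The closest result is that of Frick and Superdock (2019). They cancel $k$ integrals with a nondecreasing phase that grows by at most $2k\pi$, or by $(2k-1)\pi+\varepsilon$ for real integrands, and they prove a lower bound of $k\pi$. For $k=2$, these numbers correspond to $2P$, $3P/2$ and $P$. Their phases may be constant on intervals, which here would mean infinite speed.

In this paper, we show that the level platform obeys an exactly linear equation at every amplitude, and we determine the worst-case durations at finite speed. Some paths need two full periods, four times the delay of basic input shaping. The bound $3P/2$ is also optimal in its class, and one period suffices for nondegenerate paths. Given the linear equation, the upper bound $2P$ also follows from the construction of Frick and Superdock, and our proof of the upper bound $3P/2$ adapts theirs. The new contributions are the exact reduction, the matching lower bounds, the one-period result, and a lower bound on the error of faster motions.

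Section 2 gives the model and the reduction, and Section 3 proves the bounds. Section 4 works out examples, and Section 5 concludes.

## 2. System Modeling and Problem Definition

### 2.1 System description and control goal

As in Kim et al. (2018), the wires stay taut and there is no friction, so the platform turns as a rigid body about a fixed point. Let $\phi$ contain its roll and pitch angles, and let $q_m\in\mathbb R^2$ contain the positions of the moving masses $m_1,m_2>0$. Let $w=(\gamma,q_r)$ contain the yaw angle and the manipulator joints. With $q=(\phi,q_m,w)$,

$$M(q)\ddot q+C(q,\dot q)\dot q+\mathbf g(q)=\begin{pmatrix}0_{2\times1}\\ u\end{pmatrix},\tag{1}$$

where all coefficients are smooth. We assume that the centers of the moving masses run on perpendicular straight rails in one plane. When $\phi=0$, this plane is horizontal and lies at distance $L$ below the suspension point. The mass distribution is otherwise arbitrary. Put

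$$\omega=\sqrt{g/L},\qquad P=2\pi/\omega ,$$

and let $q_m^*(w)$ be the mass position that balances the level platform statically.

A *path* is a smooth map $p$ from $[0,1]$ to the space of $w$. A *level maneuver* along $p$ is a solution of (1) on $[0,T]$, with Lipschitz velocity, that meets the following goals.

1. The path is followed forward: $w(t)=p(\sigma(t))$ for a continuous nondecreasing $\sigma$ from $[0,T]$ onto $[0,1]$.
2. The platform stays level: $\phi\equiv0$.
3. Both ends are equilibria: $\dot q=0$ and $q_m=q_m^*(w)$ at $t=0$ and $t=T$.

Let $T^*(p)$ be the infimum of the durations of level maneuvers along $p$. No limit on stroke or input is imposed, so lower bounds on $T^*$ remain valid under any such limit.

### 2.2 Dynamics of the level platform

For $\phi=0$, write the position of a material point relative to the suspension point as $(\xi,\zeta-L)$. Here $\xi\in\mathbb R^2$ is horizontal in the global frame, and $\zeta$ is the height above the rail plane. Integrating over all bodies, define

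$$X=\int\xi\,dm,\qquad N=\int(\zeta\dot\xi-\dot\zeta\xi)\,dm .$$

With $R(\gamma)$ the planar rotation,

$$X=R(\gamma)\operatorname{diag}(m_1,m_2)\,\big(q_m-q_m^*(w)\big).\tag{2}$$

On each moving mass, $\dot\zeta=0$ and $\int\zeta\,dm=0$, so $q_m$ and $\dot q_m$ drop out of $N$. Hence

$$N=A(w)\dot w$$

for a smooth matrix $A$ with two rows. The *moment curve* of $p$ is the planar curve

$$Y(s)=\int_0^sA(p)\,p'\,ds .$$

We denote its chord by $c=Y(1)$ and its length by $\ell$. If $w=p\circ\sigma$, then $N=\frac{d}{dt}Y(\sigma(t))$.

**Lemma 1.** *Every level maneuver along $p$ satisfies*

$$J(\sigma):=\int_0^Te^{i\omega t}\,dY(\sigma(t))=0\in\mathbb C^2 .\tag{3}$$

*Conversely, every smooth nondecreasing $\sigma$ from $[0,T]$ onto $[0,1]$ with $\dot\sigma(0)=\dot\sigma(T)=0$ and $J(\sigma)=0$ defines a level maneuver. In any level maneuver, mass $j$ stays within $\ell/(m_jL)$ of its balancing position.*

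**Proof.** Let $E$ denote the roll and pitch rows of the left side of (1). By d'Alembert's principle, they are the components of $\int x\times(\ddot x+ge_3)\,dm$ along the roll and pitch axes, where $x$ is the position of a material point. At $\phi=0$ these axes form an orthonormal horizontal basis. Up to a quarter turn, the horizontal part of the integral is

$$\int\big[(\zeta-L)\ddot\xi-(\ddot\zeta+g)\xi\big]dm=\dot N-L\ddot X-gX .$$

Thus, along any motion with $\phi\equiv0$,

$$S(\gamma)E=L\ddot X+gX-\dot N\tag{4}$$

for a smooth orthogonal matrix $S$. Such a motion solves (1) exactly when $E=0$, since the other rows only determine $u$.

Put $Z=L\dot X-N-i\omega LX$. Then (4) gives

$$\frac{d}{dt}\big(e^{i\omega t}Z\big)=e^{i\omega t}\,(SE-i\omega N).\tag{5}$$

When $\dot w=0$, equation (2) shows that $Z=0$ is equivalent to $q_m=q_m^*$ and $\dot q_m=0$. Integrating (5) with $E=0$ therefore proves (3).

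For the converse, solve $L\ddot X+gX=\dot N$ from zero initial data and recover $q_m$ from (2). By (3) and (5), $Z(T)=0$.

Finally, (5) gives $\omega L|X|\le|Z|\le\omega\ell$, and (2) yields the stroke bound. ∎

For constant $w$, we obtain $L\ddot X+gX=0$. This accounts for the persistent motion of the masses observed by Kim et al. On a level platform, that motion is harmonic with period $P$ at every amplitude.

### 2.3 Motivating example using a half-period pause

The natural way to imitate input shaping on a fixed path is to move quickly to a point $s$, wait for $P/2$, and quickly finish. As the two moves become instantaneous, $J$ tends to $2Y(s)-c$. This vanishes only if the moment curve passes through the midpoint of its chord, which a strictly convex arc never does. To place further pauses, we use the Borsuk–Ulam theorem (see Matoušek, 2003).

**Theorem 1.** *If $m\ge k$, every continuous odd map from the sphere $S^m$ to $\mathbb R^k$ has a zero.*

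## 3. Level Maneuvers with Sharp Bounds on the Duration

Call $Y$ *nondegenerate* if there are no $0\le s\le s'\le1$ with

$$Y(s')-Y(s)=c/2\quad\text{and}\quad\det\big(Y(s),c\big)=0.\tag{6}$$

Taking $s=s'=0$ shows that a nondegenerate curve has $c\neq0$.

A *bump* is a nonconstant function on an interval that has equal end values and is first nondecreasing and then nonincreasing. Call $Y$ an *arch* if $c\ne0$ and the distance from $Y(s)$ to the line $\mathbb Rc$ is a bump that is positive on $(0,1)$.

For example, suppose that $Y'$ never vanishes and that its direction turns strictly monotonically through less than $\pi$. The component of $Y'$ normal to $c$ then vanishes once and changes sign there, so $Y$ is an arch. This covers every sufficiently short piece of a moment curve near a point of nonzero curvature.

**Theorem 2.** *In the model of Section 2.1, the following hold.*

- *(a) $T^*(p)\le2P$ for every path.*
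- *(b) $T^*(p)\le3P/2$ if $c\neq0$.*
- *(c) $T^*(p)\le P$ if $Y$ is nondegenerate.*
- *(d) If $Y$ is an arch, then it is nondegenerate and $T^*(p)=P$.*
- *(e) Suppose that $A(w_0)$ has rank two. Then there are arbitrarily short paths from $w_0$ of each of three kinds: with $T^*=2P$; with $c\neq0$ and $T^*=3P/2$; and with an arch as moment curve.*

*For the paths in (d) and (e), every level maneuver takes strictly longer than $T^*$.*

The lower bounds rest on a sign argument of the kind used for Chebyshev systems (Karlin and Studden, 1966).

**Lemma 2.** *Let $f$ be real, nonconstant and Lipschitz on $[a,b]$, with $\int_a^be^{i\omega t}\dot f\,dt=0$. If $f$ is monotone, then $b-a>P/2$. If $f$ is a bump, then $b-a>P$.*

**Proof.** If $b-a\le P/2$, then $\cos\omega\big(t-\frac{a+b}2\big)$ is positive on $(a,b)$. Its integral against $\dot f$ vanishes by hypothesis, so $f$ is not monotone.

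Now let $f$ be a bump with a maximum at $t_0$, and suppose that $b-a\le P$. The function

$$k(t)=\sin\frac{\omega(t-a)}2\,\sin\frac{\omega(t_0-t)}2$$

is a linear combination of $1$, $\cos\omega t$ and $\sin\omega t$. Since $\int\dot f\,dt=0$ as well, we have $\int k\dot f\,dt=0$. But $k>0$ on $(a,t_0)$ and $k<0$ on $(t_0,b)$. Hence $k\dot f\ge0$ almost everywhere, with strict inequality on a set of positive measure. This is a contradiction. ∎

**Proof of Theorem 2.** We first construct maneuvers and then prove the lower bounds.

*Legs and pauses.* Fix a smooth nondecreasing $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$. Choose cuts $0=s_0\le\dots\le s_{k+1}=1$ and a time $\delta>0$. For $j=0,\dots,k$, leg $j$ runs from $s_j$ to $s_{j+1}$ in time $\delta$ with profile $\rho$. If the legs follow one another without pauses, leg $j$ contributes

$$G_j=(s_{j+1}-s_j)\int_0^1e^{i\omega\delta(j+t)}\,Y'\big(s_j+(s_{j+1}-s_j)\rho(t)\big)\,\rho'(t)\,dt$$

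to $J$. This is continuous in the cuts and vanishes when $s_j=s_{j+1}$. With $\Delta_j=Y(s_{j+1})-Y(s_j)$,

$$\sum_j|G_j-\Delta_j|\le(k+1)\,\omega\delta\ell .\tag{7}$$

Suppose that complex numbers $z_j$ of modulus one satisfy

$$\sum_{j=0}^kz_jG_j=0.\tag{8}$$

Before each leg $j\ge1$, insert the pause $h_j\in[0,P)$ determined by $e^{i\omega h_j}=z_j/z_{j-1}$. Then $J=z_0^{-1}\sum z_jG_j=0$. By Lemma 1, we obtain a level maneuver of duration

$$(k+1)\delta+h_1+\dots+h_k.\tag{9}$$

Following Pinkus (1976), we encode the cuts by a nonzero vector $v=(v_0,\dots,v_k)$, through $s_{j+1}-s_j=|v_j|^2/|v|^2$. Then $G_j$ and $\Delta_j$ are continuous even functions of $v$ that vanish when $v_j=0$. For real $v$, let $\epsilon_j$ be the sign of $v_j$, with $\epsilon_j=1$ if $v_j=0$.

*Part (a).* For $v\in S^5\subset\mathbb C^3$, put $z_j=v_j/|v_j|$, or $z_j=1$ if $v_j=0$. The map $v\mapsto\sum z_jG_j\in\mathbb C^2$ is continuous and odd, so it has a zero by Theorem 1. For every $\delta>0$, this gives a maneuver shorter than $3\delta+2P$.

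*Part (b).* We adapt the device of Frick and Superdock (2019, Theorem 5.1). For $(a,v)\in S^4\subset\mathbb R\times\mathbb R^4$ with $v\ne0$, put $z_j=a+i\epsilon_j|v|$ and

$$F=\sum_{j=0}^3z_jG_j,\qquad F_0=\sum_{j=0}^3z_j\Delta_j=ac+i|v|\sum_{j=0}^3\epsilon_j\Delta_j .$$

Both maps are continuous and odd, and $F_0$ extends continuously to the poles $v=0$. Let $\chi:[-1,1]\to[0,1]$ be continuous and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ near $\pm1$. By Theorem 1, the map $F_0+\chi(a)(F-F_0)$ has a zero on $S^4$.

At this zero, the real part and (7) give $|a||c|\le4\omega\delta\ell$. Since $c\neq0$, we have $a=O(\delta)$. For small $\delta$, therefore, $\chi(a)=1$ and (8) holds. Each ratio $z_j/z_{j-1}$ is exactly $1$ or is $-1+O(\delta)$. Each of the three pauses is thus $0$ or $P/2+O(\delta)$, and (9) is at most $3P/2+O(\delta)$.

*Part (c).* For $v\in S^2\subset\mathbb R^3$, put $H(v)=\sum\epsilon_j\Delta_j$. The zero set $K$ of this continuous odd map is compact and symmetric.

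Take $v\in K$. The legs whose sign differs from $\epsilon_0$ fill an interval $[s,s']$, where we set $s=s'=1$ if there are none. The equation $H(v)=0$ reads $Y(s')-Y(s)=c/2$. By nondegeneracy, neither $Y(s)$ nor $Y(s')$ lies on $\mathbb Rc$, so $0<s<s'<1$. It follows that all $v_j$ are nonzero and alternate in sign. Moreover, $\Delta_1=c/2$ and $\Delta_2=c-Y(s')$ are linearly independent.

Choose a compact symmetric neighborhood $W$ of $K$ on which these properties of $v$ persist: the $v_j$ are nonzero and alternate, and $B(v)=[\,\epsilon_1\Delta_1\ \ \epsilon_2\Delta_2\,]$ is invertible. For $\eta=(\eta_1,\eta_2)\in\mathbb R^2$ and $\eta_0=0$, define

$$F(v,\eta)=\sum_{j=0}^2\epsilon_je^{i\eta_j}G_j,\qquad \Gamma_v(\eta)=\eta-B(v)^{-1}\operatorname{Im}F(v,\eta).$$

By (7),

$$\operatorname{Im}F=B(v)(\sin\eta_1,\sin\eta_2)^T+O(\delta),$$

and the $\eta$-derivative of the error is also $O(\delta)$. Uniformly on $W$, therefore, $\Gamma_v(0)=O(\delta)$ and $D\Gamma_v=O(|\eta|^2+\delta)$. For small $\delta$, each $\Gamma_v$ maps a fixed small ball into itself and contracts by a factor of $1/2$.

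Its fixed point $\eta(v)$ is $O(\delta)$, depends continuously on $v\in W$, and satisfies $\operatorname{Im}F(v,\eta(v))=0$. It is even in $v$, because both $B$ and $F$ are odd.

Let $\chi:S^2\to[0,1]$ be continuous and even, supported in the interior of $W$, and equal to $1$ on an open neighborhood $V$ of $K$. Extend $\chi\eta$ by zero outside $W$. The map

$$v\mapsto\operatorname{Re}F\big(v,\chi(v)\eta(v)\big)=H(v)+O(\delta)$$

is continuous and odd from $S^2$ to $\mathbb R^2$, so it has a zero. Outside $V$, $|H|$ has a positive lower bound independent of $\delta$. For small $\delta$ the zero therefore lies in $V$, where the imaginary part vanishes too.

Thus (8) holds with $z_j=\epsilon_je^{i\eta_j}$. Both pauses are $P/2+O(\delta)$, and (9) equals $P+O(\delta)$.

*Part (d).* An arch meets $\mathbb Rc$ only at the parameters $0$ and $1$. A pair satisfying (6) would therefore have $Y(s')-Y(s)\in\{0,c\}$, which is impossible. Hence (c) gives $T^*\le P$.

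The arch lies on one side of $\mathbb Rc$, so its distance to that line is $\nu^TY$ for a fixed unit vector $\nu$. For any timing, $f(t)=\nu^TY(\sigma(t))$ is a bump. By Lemma 2, condition (3) forces $T>P$.

*Part (e).* Let $b_1$ and $b_2$ be smooth bumps on $[0,1]$, vanishing outside $(0,\frac12)$ and $(\frac12,1)$ respectively. Let $b_0$ be smooth, nondecreasing and nonconstant, with $b_0(0)=0$, and constant on $[\frac12,1]$. For $\lambda>0$, consider

$$Y=\lambda(b_1,b_2),\qquad Y=\lambda(b_0,b_2),\qquad Y=\lambda(s,s^2).\tag{10}$$

Put $A^+=A^T(AA^T)^{-1}$ near $w_0$. For small $\lambda$, the equation $p'=A^+(p)Y'$ with $p(0)=w_0$ has a solution on $[0,1]$ of length $O(\lambda)$. Its moment curve is $Y$.

The third curve in (10) is an arch. For the other two, take a timing that satisfies (3), and choose $t_1$ with $\sigma(t_1)=\frac12$. The first component of $Y\circ\sigma$ varies only on $[0,t_1]$, and the second only on $[t_1,T]$. Lemma 2 therefore applies to each interval separately.

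It gives $T-t_1>P$ for both curves. It also gives $t_1>P$ for the first curve and $t_1>P/2$ for the second. Hence $T>2P$ and $T>3P/2$, respectively. The second curve has $c\ne0$, so (a) and (b) give the stated values of $T^*$. ∎

The hypothesis of part (c) is the typical case.

**Proposition 1.** *Among paths along which $A$ has rank two, with end postures not fixed, those with a nondegenerate moment curve are open and dense in the $C^1$ topology.*

**Proof.** By compactness, solvability of (6) is preserved under uniform limits of $Y$. This gives openness.

For density, put $Y_a=Y+a_1s+a_2s^2+a_3s^3$ with $a\in(\mathbb R^2)^3$, and let $c_a=Y_a(1)$. For almost all $a$ we have $c_a\neq0$. In that case, (6) requires one of the following:

- $Y_a(s)=c_a/2$ at an interior point, which gives two equations with one parameter;
- (6) holds with $0<s<s'<1$, which gives three equations with two parameters.

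The values of $Y_a$ at three distinct positive points are affine coordinates for $a$, so in both cases the equations are independent. Each solution set is a five-dimensional manifold, whose projection to $\mathbb R^6$ has measure zero. Thus $Y_a$ is nondegenerate for arbitrarily small $a$.

It is the moment curve of the solution of

$$p_a'=p'+A^+(p_a)\big(Y_a'-A(p_a)p'\big),\qquad p_a(0)=p(0),$$

and $p_a\to p$ in $C^1$ as $a\to0$. ∎

A stabilizing controller may tilt the platform, deviate from the path, and let the masses settle later. Under fixed bounds on the motion, these errors cannot all be made small if the manipulator is to beat Theorem 2.

**Theorem 3.** *Let $p$ be a path from Theorem 2(d) or from (10), let $T=T^*(p)$, and let $U>0$. There is $\kappa>0$ with the following property. Let $\sigma$ be nondecreasing and $U$-Lipschitz, with $\sigma(0)=0$ and $\sigma(t)=1$ for $t\ge T$. Let a solution of (1) start at the level equilibrium for $p(0)$, converge in position and velocity to the one for $p(1)$, and satisfy $|q|,|\dot q|,|\ddot q|\le U$. Then*

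$$\int_0^\infty\big(|\phi|+|w-p(\sigma)|\big)\,dt\ge\kappa .$$

**Proof.** The applications of Lemma 2 above show that $J(\sigma)\ne0$ for every such $\sigma$. These timings form a compact set in the uniform norm, and integration by parts shows that $J$ is continuous on it. Hence $|J(\sigma)|\ge J_0$ for some $J_0>0$.

Let $q^\circ$ be $q$ with $\phi$ replaced by zero, and evaluate $E,X,N,Z$ along $q^\circ$. The roll and pitch rows vanish along $q$. Subtracting them and using the form of (1) gives

$$SE=D_2(q)\ddot\phi+D_1(q,\dot q)\dot\phi+D_0(q,\dot q,\ddot q)\phi$$

with smooth coefficients.

Integrate (5) over $[0,t]$ and move all derivatives off $\phi$ by parts. The resulting coefficient of $\phi$ involves no derivative beyond $\ddot q$, so it is bounded in terms of $U$. Both $Z$ and the boundary terms vanish at $0$ and tend to zero at infinity. Therefore

$$\limsup_{t\to\infty}\Big|\int_0^te^{i\omega t'}N\,dt'\Big|\le C_1\int_0^\infty|\phi|\,dt .$$

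With $\bar w=p\circ\sigma$, we also have

$$N-\tfrac{d}{dt}Y(\sigma)=A(w)(\dot w-\dot{\bar w})+\big(A(w)-A(\bar w)\big)\dot{\bar w}.$$

Multiply by $e^{i\omega t}$ and integrate the first term by parts, noting that $w-\bar w$ vanishes at $0$ and at infinity. Combining the two estimates yields

$$J_0\le|J(\sigma)|\le C_2\int_0^\infty\big(|\phi|+|w-\bar w|\big)\,dt,$$

where $C_2$ depends only on the system, $p$ and $U$. Take $\kappa=J_0/C_2$. ∎

The following remarks address two apparent ways around the lower bounds.

**Remark 1.** Heavier masses, longer rails and stronger drives do not remove the worst cases. The period $P$ depends only on $L$ and $g$, and part (e) applies to every design that satisfies the rank condition. Smaller moves do not help either, because $\lambda$ in (10) can be arbitrarily small.

**Remark 2.** By Proposition 1, an arbitrarily small change of the two-period path lowers $T^*$ to at most $P$. This gain requires speeds that grow without bound as the change shrinks. Indeed, replacing $Y$ by $\tilde Y$ changes $J$ by at most $(1+\omega T)\max|Y-\tilde Y|$, while $|J|\ge J_0$ in the proof of Theorem 3. Under any fixed bound on $\dot\sigma$, a whole open set of paths therefore needs more than $2P$.

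## 4. Examples

The examples are computed in closed form. Keep $\gamma=0$, and place a shoulder on the vertical axis at depth $d\ge0$ below the rails. It carries a point mass $\mu$ on a link of length $r$. Let $\psi$ be the azimuth of the link and $\vartheta\in[0,\pi/2]$ its angle from the downward vertical.

With $e=(\cos\psi,\sin\psi)$ and $e^\perp=(-\sin\psi,\cos\psi)$, the mass has $\xi=r\sin\vartheta\,e$ and $\zeta=-(d+r\cos\vartheta)$. Hence

$$dY=-\mu r\big[(r+d\cos\vartheta)\,e\,d\vartheta+(d+r\cos\vartheta)\sin\vartheta\,e^\perp d\psi\big].\tag{11}$$

In particular, $A$ has rank two for $0<\vartheta<\pi/2$.

### 4.1 Reaching in two directions

Raise and lower the link in the plane $\psi=0$, and then do the same in the plane $\psi=\pi/2$. By (11), the components of $-Y$ are consecutive bumps, as in the first curve of (10). Thus $T^*=2P$.

If the first reach is replaced by simply lowering the link, then $Y$ has the form of the second curve, up to the signs of its components. In that case $T^*=3P/2$.

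### 4.2 Raising and turning

Kim et al. move their first two joints from $(0,0)$ to $(\pi/4,\pi/2)$. A point-mass idealization of this move is $\psi=\vartheta/2$ for $0\le\vartheta\le\pi/2$. By (11), the direction angle of $-Y'$ is

$$\frac\vartheta2+\arctan\frac f2,\qquad f=\frac{(d+r\cos\vartheta)\sin\vartheta}{r+d\cos\vartheta}.$$

Its derivative has the sign of $1+f'+f^2/4$. For $\vartheta<\pi/2$,

$$1+f'=\frac{(d+r\cos\vartheta)\big[2\cos\vartheta\,(r+d\cos\vartheta)+d\sin^2\vartheta\big]}{(r+d\cos\vartheta)^2}>0 .$$

The direction therefore turns strictly monotonically, through $\pi/4+\arctan(d/2r)<\pi$. The moment curve is an arch, and $T^*=P$ for all $\mu$, $r$ and $d$.

For $L=10$ m this is about $6.3$ s, compared with $12.7$ s and $9.5$ s for the paths of Section 4.1. With $\mu=15$ kg, $r=0.4$ m and $d=0$, we have $\ell<4$ kg m². By Lemma 1, moving masses of $10$ kg then stay within $4$ cm of their balancing positions.

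## 5. Conclusion

In the model considered, keeping the platform exactly level and bringing the masses to rest costs up to two pendulum periods. The worst case drops to one and a half periods when the moment curve is not closed, and to one period when it is nondegenerate. Under the rank condition, none of these constants can be reduced.

The maneuvers start from equilibrium and use an exact model. Approaching the infimal times requires fast legs, although the construction in part (a) works for legs of any duration. Rails at different depths and motions that reverse along the path are not covered.

## References

Frick, F. and Superdock, M. (2019). A nonlinear Lazarev–Lieb theorem: $L^2$-orthogonality via motion planning. arXiv:1906.04417.

Hobby, C.R. and Rice, J.R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16, 665–670.

Karlin, S. and Studden, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

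Keppler, M. (2026). Time-optimal control of one-mode flexible structures: Analytical solution and the cost of flexibility. arXiv:2608.11360.

Kim, M.J., Lin, J., Kondak, K., Lee, D., and Ott, C. (2018). Oscillation damping control of pendulum-like manipulation platform using moving masses. arXiv:1809.08819.

Lazarev, O. and Lieb, E.H. (2013). A smooth, complex generalization of the Hobby–Rice theorem. *Indiana Univ. Math. J.*, 62, 1133–1141.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Nenchev, D.N., Yoshida, K., Vichitkulsawat, P., and Uchiyama, M. (1999). Reaction null-space control of flexible structure mounted manipulator systems. *IEEE Trans. Robot. Autom.*, 15, 1011–1023.

Pinkus, A. (1976). A simple proof of the Hobby–Rice theorem. *Proc. Amer. Math. Soc.*, 60, 82–84.

Singer, N.C. and Seering, W.P. (1990). Preshaping command inputs to reduce system vibration. *J. Dyn. Syst. Meas. Control*, 112, 76–82.

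Smith, O.J.M. (1957). Posicast control of damped oscillatory systems. *Proc. IRE*, 45, 1249–1255.
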